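\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\NN}{\mathbb N}
\newcommand{\LL}{\mathbb L}
\newcommand{\FF}{\mathbb F}
\newcommand{\bS}{\mathbb S}
\newcommand{\CF}{\mathcal F}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CK}{\mathcal K}
\newcommand{\CM}{\mathcal M}
\newcommand{\CN}{\mathcal N}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\qv}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
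\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Sharp thresholds for singular backward SPDEs]{Sharp well-posedness thresholds and non-uniqueness for singular backward SPDEs with jumps on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adjoint equation of a controlled SPDE with multiplicative space-time white noise is a singular backward SPDE. It is known to have a unique mild solution, with a trace class martingale integrand $Q$, under a Hilbert--Schmidt smoothing bound of order $t^{-\vt}$ with $\vt<1/2$. We determine how far this can be improved for fractional heat equations on a torus, with a noise coefficient that is bounded and almost everywhere nonzero. For $\vt<1/2$, the equation is well posed among solutions with $Q$ locally square integrable in the Schatten class $\bS^p$ exactly when $4\vt/(1+2\vt)<p\le1$. Uniqueness fails under every non-summable, nonincreasing bound on the singular values of $Q$. It also fails among variational solutions, already for the heat equation on the circle. For $\vt\ge1/2$ and a noise coefficient bounded away from zero, mild solutions exist for all data but are never unique. In that range, which includes the two-dimensional heat equation, zero data admit nonzero spatially smooth solutions with $Q$ of finite rank.
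\end{abstract}

\maketitle

\section{Motivation}\label{sec:mot}

A maximum principle relies on its adjoint equation to single out one process. This paper finds the exact limits of that property for the singular backward stochastic partial differential equation (BSPDE) with jumps used by Qian, Yin, Cao and Zhang \cite{QYCZ26}, in the case of fractional heat equations on a torus.

A small example shows what is at stake. Let $x_t(\xi)$ be a field on the circle, driven by space-time white noise and by a spatially uniform source:
\begin{equation}\label{state}
dx_t=\big[(\partial_\xi^2-1)x_t+\sin u_t\big]dt+\tanh(x_t)\,dW_t,\qquad x_0=0 .
\end{equation}
The control takes values in $[-1,1]$ and is adapted to the filtration $\CF^Y_t$ of an observation $Y$. For simplicity the observation function is zero, so $Y$ is a Brownian motion independent of $W$. With normalized Lebesgue measure on the circle, consider the cost
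\begin{equation}\label{cost}
J(u)=\EE\int_0^T\qv{x_t,1}\,dt=\EE\int_0^T\big(1-e^{-(T-t)}\big)\sin u_t\,dt .
\end{equation}
The best control is $u\equiv-1$ and the worst is $u\equiv1$.

Let $\{e_i\}$ be the trigonometric basis and put $\sg_t=\tanh'(x_t)$. The adjoint equation is
\begin{equation}\label{adj}
-dP_t=\Big[(\partial_\xi^2-1)P_t+\sum_{i=1}^\infty\sg_t\,e_i\,(Q_te_i)+1\Big]dt-Q_t\,dW_t-dM_t,\qquad P_T=0,
\end{equation}
where the martingale $M$ collects the other sources of noise. The necessary condition of \cite[Theorem~3.10]{QYCZ26} reads
\begin{equation}\label{smp}
\cos(u_t)\,\EE\big[\qv{P_t,1}\,\big|\,\CF^Y_t\big]\,(v-u_t)\ge0\qquad\text{for all }v\in[-1,1].
\end{equation}
The mild solution of \eqref{adj} is $P_t=1-e^{-(T-t)}$, $Q=0$, $M=0$, and with it \eqref{smp} selects the best control.

One might expect to reach the same conclusion with the usual variational notion of solution, in which $P$ takes values in the Sobolev space $H^1$, $Q$ is Hilbert--Schmidt, and the drift converges in $H^{-1}$. We show that this is false. Along every control, \eqref{adj} has a variational solution for which \eqref{smp} holds trivially. It has another for which \eqref{smp} holds only if the control is the worst one. In both, $Q$ belongs to every Schatten class $\bS^p$ with $p>1$. The trace class property, which is proved in \cite{FHT18,QYCZ26} to give a meaning to a trace in the maximum condition, is exactly the regularity that identifies the correct adjoint process.

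\section{Prelude and notation}

Let $\TT^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, and let $H=L^2(\TT^d;\mathbb R)$, with norm $|\cdot|$ and inner product $\qv{\cdot,\cdot}$. Pick one vector from each pair $\pm k$ in $\mathbb Z^d\setminus\{0\}$, and list these vectors as $k_1,k_2,\dots$ by nondecreasing length. We use the orthonormal basis
\[
e_1=1,\qquad e_{2j}=\sqrt2\cos(k_j\cdot\xi),\qquad e_{2j+1}=\sqrt2\sin(k_j\cdot\xi),
\]
which satisfies
\begin{equation}\label{pair}
e_{2j}^2+e_{2j+1}^2=2 .
\end{equation}
The orthogonal projection onto the span of $e_1,\dots,e_n$ is $\Pi_n$, and $\Pi_0=0$.

The singular values of a compact operator $R$ on $H$ are $s_1(R)\ge s_2(R)\ge\cdots$. For $0<p<\infty$, the Schatten class $\bS^p$ is defined by $\|R\|_p^p=\sum_is_i(R)^p<\infty$. The operator norm is $\|R\|$.

Fix $\nu>0$ and set
\[
\La=(1-\Delta)^{\nu/2},\qquad A=-\La,\qquad \vt=\frac d{2\nu}.
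\]
Then $\La e_i=\la_ie_i$, with $\la_{2j}=\la_{2j+1}$ and $1\le\la_i\asymp i^{1/(2\vt)}$. For $\gamma\in\mathbb R$, let $H_\gamma$ be the Sobolev space with norm $|x|_\gamma=|\La^\gamma x|$. The eigenvalue asymptotics give
\begin{equation}\label{smooth}
\|\La^\gamma e^{hA}\|\le Ch^{-\gamma},\qquad\|\La^\gamma e^{hA}\|_2\le Ch^{-\vt-\gamma}\qquad(\gamma\ge0,\ h>0).
\end{equation}
For the heat equation, $\nu=2$ and $\vt=d/4$.

Fix $T>0$. The filtration $\{\CF_t\}$ is the augmented filtration of three independent noises: a cylindrical Wiener process $W=\sum_i\beta^ie_i$, a finite-dimensional Brownian motion $B$, and a Poisson random measure $N$ with $\sg$-finite intensity $\pi(d\alpha)dt$ on $\Xi\times[0,T]$. The last two may be absent. For a separable Banach space $E$, we write $\LL^2_\tau(E)$ for the predictable processes with $\EE\int_0^\tau|f_t|_E^2dt<\infty$. We write $\CM^2$ for the martingales
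\[
M_t=\sum_j\int_0^tQ^j_{2,s}\,dB^j_s+\int_0^t\!\!\int_\Xi Q_{3,s}(\alpha)\,\widetilde N(d\alpha,ds)
\]
with predictable, square integrable, $H$-valued integrands.

Put $\|\zeta\|_\Omega=(\EE|\zeta|^2)^{1/2}$. By martingale representation, each $\zeta\in L^2(\Omega,\CF_s;H)$ has the form
\begin{equation}\label{mrt}
\zeta=\EE\zeta+\int_0^s\CZ_t\zeta\,dW_t+M_s,\qquad M\in\CM^2,\qquad\EE\int_0^s\|\CZ_t\zeta\|_2^2\,dt\le\|\zeta\|_\Omega^2 .
\end{equation}
For $H_{-\rho}$-valued $\zeta$ we set $\CZ_t\zeta=\La^\rho\CZ_t\La^{-\rho}\zeta$. The letter $C$ denotes constants that may change from line to line.

\subsection{Formulation}

Let $\sg_t(\xi)$ be a real predictable random field.

\begin{ass}
Condition (H1) is always in force. The other two are used only where stated.
\begin{itemize}
\item[(H1)] $|\sg|\le\overline\sg$ for a constant $\overline\sg$.
\item[(H2)] $\sg\ne0$ for almost every $(\omega,t,\xi)$.
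\item[(H3)] $|\sg|\ge\underline\sg$ for a constant $\underline\sg>0$.
\end{itemize}
\end{ass}

All three hold for $\sg\equiv1$. Define the self-adjoint operators $K_i(t)x=\sg_te_ix$, and the partial sums
\[
\CK_mQ_t=\sum_{i=1}^mK_i^*(t)Q_te_i .
\]
Their limit, when it exists, is denoted by $\CK Q$. By \emph{data} we mean $\eta\in L^2(\Omega,\CF_T;H)$ and $\CJ\in\LL^2_T(H)$. We study
\begin{equation}\label{bspde}
-dP_t=\Big[AP_t+\sum_{i=1}^\infty K_i^*(t)Q_te_i+\CJ_t\Big]dt-Q_t\,dW_t-dM_t,\qquad P_T=\eta .
\end{equation}

The operator $\La^\gamma e^{hA}$ is convolution with a smooth kernel $\kappa$ such that $|\kappa|=\|\La^\gamma e^{hA}\|_2$. Parseval's identity gives
\[
\sum_i\big(\La^\gamma e^{hA}(xe_i)\big)(\xi)^2=\int\kappa(\xi-\xi')^2x(\xi')^2\,d\xi'.
\]
We integrate this in $\xi$, or take its supremum, and use \eqref{smooth}. For $\gamma\ge0$ we obtain
\begin{align}
\sum_i|\La^\gamma e^{hA}K_i(t)x|^2&\le Ch^{-2\vt-2\gamma}|x|^2,\label{K2}\\
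\Big\|\sum_i\big(\La^\gamma e^{hA}K_i(t)x\big)^2\Big\|_{L^\infty}&\le Ch^{-2\vt-2\gamma}\|x\|_{L^\infty}^2 .\label{Kinf}
\end{align}
Also $\|K_i(t)\|\le\sqrt2\,\overline\sg$. Thus \eqref{bspde} is the singular equation of \cite[Section~4.2]{QYCZ26} with its bounded lower order coefficients set to zero. It satisfies the bounds in \cite[Assumption~3.5 and Remark~3.6]{QYCZ26}, except that we allow every $\vt>0$.

A \emph{triple} on $[0,\tau]$ consists of an adapted process $P$ that is continuous from $[0,\tau]$ to $L^2(\Omega;H)$, a process $Q\in\LL^2_\tau(\bS^2)$, and a martingale $M\in\CM^2$ restricted to $[0,\tau]$.

\begin{defn}\label{def:sol}
A triple $(P,Q,M)$ on $[0,T]$ is a \emph{solution} of \eqref{bspde} if, for every $t\in[0,T]$,
\begin{equation}\label{mild}
\begin{split}
P_t={}&e^{(T-t)A}\eta+\lim_{m\to\infty}\int_t^Te^{(s-t)A}\big(\CK_mQ_s+\CJ_s\big)ds\\
&-\int_t^Te^{(s-t)A}(Q_s\,dW_s+dM_s),
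\end{split}
\end{equation}
where the limit exists weakly in $L^2(\Omega;H)$. A solution is
\begin{itemize}
\item \emph{mild} if $(T-\cdot)^\vt\CK_mQ$ converges weakly in $\LL^2_T(H)$;
\item of \emph{class} $(\mathrm D_\rho)$ if $\CK_mQ$ converges weakly in $\LL^2_\tau(H_{-\rho})$ for every $\tau<T$;
\item of \emph{class} $(\mathrm S_p)$ if $\EE\int_0^\tau\|Q_t\|_p^2\,dt<\infty$ for every $\tau<T$.
\end{itemize}
The equation is \emph{well posed} in a class if, for all data, it has exactly one solution in that class. The \emph{homogeneous} equation is the one with $\eta=0$ and $\CJ=0$.
\end{defn}

Singular equations of this type were introduced by Fuhrman, Hu and Tessitore \cite{FHT18}. Our mild solutions are those of their Definition~4.1; the continuity that we require of $P$ is automatic when $\vt<1/2$. Working in an abstract setting with $\vt<1/2$, they proved existence and uniqueness of the mild solution, and the estimate
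\begin{equation}\label{known}
\EE\int_0^T(T-t)^{2\vt}\|Q_t\|_1^2\,dt<\infty .
\end{equation}
Hu and Tang \cite{HT18} added nonlinear drivers; their example uses the same operators $K_i$ on an interval. Qian, Yin, Cao and Zhang \cite[Theorem~4.9 and Proposition~4.10]{QYCZ26} added jumps and applied the result to partially observed control. These works give sufficient conditions. We know of no earlier example of non-uniqueness for this equation.

Write
\[
p_*=\frac{4\vt}{1+2\vt},\qquad\rho_*=\max\Big\{\frac12-\vt,\,0\Big\}.
\]
Our contributions, all for the periodic model \eqref{bspde}, are the following.
\begin{itemize}
\item[(1)] \emph{The regularity of $Q$.} Under (H2) and $\vt<1/2$, the equation is well posed in $(\mathrm S_p)$ exactly when $p_*<p\le1$. So trace class regularity can be improved down to the exponent $p_*$, but not to $p_*$ itself. No non-summable bound on the singular values implies uniqueness.
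\item[(2)] \emph{The notion of solution.} Under the same hypotheses, convergence of the singular drift in $H$ can be relaxed to convergence in $H_{-\rho}$ exactly when $\rho<\rho_*$. If only \eqref{mild} is required, the solutions are dense among all adapted, mean-square continuous processes with terminal value $\eta$.
\item[(3)] \emph{The smoothing exponent.} Under (H3) and $\vt\ge1/2$, all data admit infinitely many mild solutions that satisfy \eqref{known}. Uniqueness fails even when $P_t$ is a trigonometric polynomial and $Q_t$ has finite rank. Hence the uniqueness theorems of \cite{FHT18,QYCZ26} do not extend to $\vt=1/2$.
\end{itemize}

The condition $\vt<1/2$ is equivalent to $\sum_i\la_i^{-1}<\infty$, the periodic form of Dalang's condition \cite{Dal99} for the forward equation. Item (3) concerns the backward equation alone, and asserts nothing about a forward equation in that range.

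Several ideas in the proofs come from elsewhere. We treat $Q$ as a control that steers a forward equation, a point of view due to Peng \cite{Pen94}. The repeated cancellation of a defect by high-frequency terms follows the pattern of convex integration, which Modena and Sz\'ekelyhidi \cite{MS18} applied to the linear transport equation. Our choice of frequencies is the classical computation showing that a point has zero capacity when $\sum_i\la_i^{-1}=\infty$. Finally, L\"u, Yong and Zhang \cite{LYZ12} showed that an It\^o integral can be written as the time integral of an adapted process, and we use a simple form of that idea to attain the terminal value.

Section~\ref{sec:main} states the main theorems and returns to the example. Section~\ref{sec:pos} proves uniqueness and regularity. Section~\ref{sec:neg} constructs the non-unique solutions.

\section{Main results}\label{sec:main}

\subsection{Well-posedness classes}

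\begin{thm}\label{thm:sharp}
Assume {\rm(H2)} and $\vt<1/2$.
\begin{itemize}
\item[\rm(a)] For $\rho\ge0$, equation \eqref{bspde} is well posed in $(\mathrm D_\rho)$ if and only if $\rho<1/2-\vt$.
\item[\rm(b)] For $0<p<\infty$, it is well posed in $(\mathrm S_p)$ if and only if $p_*<p\le1$. Existence fails for some data when $p\le p_*$, and uniqueness fails when $p>1$.
\item[\rm(c)] Let $(a_i)$ be positive and nonincreasing. The homogeneous equation has a nonzero solution with $s_i(Q_t)\le a_i$ for all $i$, $d\PP\otimes dt$-a.e., if and only if $\sum_ia_i=\infty$.
\end{itemize}
\end{thm}

The non-uniqueness statements come from the next theorem, which holds for every $\vt>0$.

\begin{thm}\label{thm:flex}
Assume {\rm(H2)}. Let $(a_i)$ be positive and nonincreasing with $\sum_ia_i=\infty$, and let $(\eta,\CJ)$ be data. In each of the following cases, \eqref{bspde} has a solution with the stated properties for which, in addition, $P$ has continuous paths, $M=0$, and $s_i(Q_t)\le a_i$ for all $i,t,\omega$.
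\begin{itemize}
\item[\rm(i)] Let $\e>0$, and let $\overline P$ be adapted and continuous in $L^2(\Omega;H)$, with $\overline P_T=\eta$. The solution satisfies $\sup_t\|P_t-\overline P_t\|_\Omega\le\e$, and $(T-\cdot)^{1/2}\CK_mQ$ converges in the norm of $\LL^2_T(H_{-\rho_*})$.
\item[\rm(ii)] Let $\eta=0$, $n\in\NN$, and $\varphi\in C^1([0,T];\Pi_nH)$ with $\varphi(T)=0$. The solution satisfies $\Pi_nP_t=\varphi(t)$ and $P\in\LL^2_T(H_{1-\rho_*})$, and $\CK_mQ$ converges in the norm of $\LL^2_T(H_{-\rho_*})$.
\end{itemize}
\end{thm}

Note that $M=0$ even when the data depend on $B$ and $N$.

\begin{thm}\label{thm:super}
Assume {\rm(H3)} and $\vt\ge1/2$.
\begin{itemize}
\item[\rm(a)] For all data, \eqref{bspde} has infinitely many mild solutions that satisfy \eqref{known}.
\item[\rm(b)] For every trigonometric polynomial $y$, the homogeneous equation has a mild solution $(P,Q,0)$ with $P_0=y$ and the following properties. For $t<T$, both $P_t$ and the range of $Q_t$ lie in $\Pi_{n(t)}H$, where $n(t)\le C(T-t)^{-2}$ is deterministic. For all $\gamma\ge0$ and $p>0$,
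\begin{equation}\label{flat}
\EE|P_t|_\gamma^2+\EE\|\La^\gamma Q_t\|_p^2\le C_{\gamma,p}\exp\Big(-\frac{T^2}{8(T-t)}\Big).
\end{equation}
\end{itemize}
In particular, uniqueness fails in every class $(\mathrm D_\rho)$ and in every class $(\mathrm S_p)$.
\end{thm}

Theorems~\ref{thm:flex} and~\ref{thm:super} are proved in Section~\ref{sec:neg}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A mild solution exists by Proposition~\ref{prop:mild}. It lies in every $(\mathrm D_\rho)$ by definition, and in $(\mathrm S_p)$ for $p>p_*$ by Proposition~\ref{prop:schatten}. By Proposition~\ref{prop:unique}, it is the only solution in $(\mathrm D_\rho)$ for $\rho<\rho_*$, and the only solution in $(\mathrm S_1)$. This proves well-posedness in the stated ranges, and the case $\sum_ia_i<\infty$ of (c).

If $p\le p_*$, then $(\mathrm S_p)\subset(\mathrm S_{p_*})\subset(\mathrm S_1)$. So a solution in $(\mathrm S_p)$ must be the mild one. Proposition~\ref{prop:schatten} gives data for which the mild solution is not in $(\mathrm S_{p_*})$.

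Finally, apply Theorem~\ref{thm:flex}(ii) with $\CJ=0$, $n=1$ and $\varphi(t)=(T-t)e_1$. This gives a nonzero solution of the homogeneous equation, which completes (c). It lies in $(\mathrm D_\rho)$ for every $\rho\ge\rho_*$. With $a_i=1/i$, it also lies in $(\mathrm S_p)$ for every $p>1$.
\end{proof}

\begin{rem}\label{rem:var}
Since $\rho_*<1/2$, the solutions in Theorem~\ref{thm:flex}(ii) have $P\in\LL^2_T(H_{1/2})$ and $AP+\CK Q\in\LL^2_T(H_{-1/2})$. Testing \eqref{mild} against each $e_i$ shows that they satisfy the integrated form of \eqref{bspde} in $H_{-1/2}$. They are therefore variational solutions for $H_{1/2}\subset H\subset H_{-1/2}$.

For the heat equation on the circle, $\vt=1/4$. Under (H2), well-posedness holds in $(\mathrm S_p)$ exactly for $2/3<p\le1$. It holds with the drift converging in the Sobolev space $H^{-s}$, $s\ge0$, exactly for $s<1/2$.
\end{rem}

\subsection{Stochastic maximum principle}

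\begin{cor}
In the problem \eqref{state}--\eqref{cost}, let $u$ be any admissible control. Equation \eqref{adj} has two variational solutions with the following properties. In both, $P\in\LL^2_T(H^{3/2})$, the singular series converges in the norm of $\LL^2_T(H^{-1/2})$, and $s_i(Q_t)\le1/i$. For the first, \eqref{smp} holds. For the second, \eqref{smp} holds almost everywhere if and only if $u=1$ almost everywhere.
\end{cor}

\begin{proof}
Here $0<\sg\le1$, so (H1) and (H2) hold. Apply Theorem~\ref{thm:flex}(ii) with $\CJ=e_1$, $n=1$ and $a_i=1/i$. The choice $\varphi=0$ makes the left side of \eqref{smp} vanish. The choice $\varphi(t)=(t-T)e_1$ turns it into $\cos(u_t)(t-T)(v-u_t)$. For $t<T$, this is nonnegative for all $v\in[-1,1]$ exactly when $u_t=1$.
\end{proof}

The corollary is consistent with the maximum principles of \cite{FHT18,QYCZ26}, which use the mild solution. It shows that the extra convergence condition in the definition of a mild solution cannot be dropped.

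\section{Uniqueness and regularity}\label{sec:pos}

We say that a triple \emph{has drift $F$} on $[0,\tau]$ if, for all $t\le\tau$,
\begin{equation}\label{drift}
P_t=e^{(\tau-t)A}P_\tau+\int_t^\tau e^{(s-t)A}F_s\,ds-\int_t^\tau e^{(s-t)A}(Q_s\,dW_s+dM_s).
\end{equation}
This is the mild form of $-dP=(AP+F)dt-Q\,dW-dM$.

In the rest of this section $\vt<1/2$, and only (H1) is assumed. For $\tau\in(0,T]$ and $\mu\ge1$, put
\[
w(t)=e^{\mu t}(\tau-t)^\vt .
\]
Constants denoted by $C$ do not depend on $\tau$, $\mu$ or $m$. Solutions and mild solutions on $[0,\tau]$ are defined by replacing $T$ with $\tau$ in Definition~\ref{def:sol}.

\subsection{Linear BSPDEs with jumps and auxiliary estimates}

For $0<r<1/2$ and $t<\tau$ we have
\begin{equation}\label{kernel}
\int_t^\tau(s-t)^{-2r}\frac{w(t)^2}{w(s)^2}\,ds\le C\mu^{r-1/2}.
\end{equation}
To see this, substitute $s=t+(\tau-t)z$ and use $e^{-2x}\le x^{r-1/2}$ for $x>0$. The integral is then at most
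\[
\Big(\frac{\tau-t}\mu\Big)^{1/2-r}\int_0^1z^{-r-1/2}(1-z)^{-2\vt}\,dz .
\]
By the Cauchy--Schwarz inequality and Fubini's theorem, every measurable $G\ge0$ therefore satisfies
\begin{equation}\label{schur}
\int_0^\tau w(t)^2\Big(\int_t^\tau\frac{G(t,s)}{(s-t)^r}\,ds\Big)^2dt\le C\mu^{r-1/2}\int_0^\tau w(s)^2\int_0^sG(t,s)^2\,dt\,ds .
\end{equation}

The next lemma is the classical solution formula of Hu and Peng \cite{HP91}, in the form that we need.

\begin{lem}\label{lem:lin}
Let $0\le\rho<1/2$ and $(\tau-\cdot)^\vt F\in\LL^2_\tau(H_{-\rho})$.
\begin{itemize}
\item[\rm(i)] For each $t$, the map $(\tau-\cdot)^\vt F\mapsto\int_t^\tau e^{(s-t)A}F_s\,ds$ is bounded from $\LL^2_\tau(H_{-\rho})$ to $L^2(\Omega;H)$.
\item[\rm(ii)] For $\eta\in L^2(\Omega,\CF_\tau;H)$, there is at most one triple with drift $F$ and $P_\tau=\eta$. It satisfies
\begin{equation}\label{Qformula}
Q_t=e^{(\tau-t)A}\CZ_t\eta+\int_t^\tau e^{(s-t)A}\CZ_tF_s\,ds .
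\end{equation}
\item[\rm(iii)] If $\rho=0$, this triple exists, and
\begin{equation}\label{apriori}
\sup_{t\le\tau}\|P_t\|_\Omega+\|Q\|_{\LL^2_\tau(\bS^2)}+\|M_\tau\|_\Omega\le C\big(\|\eta\|_\Omega+\|(\tau-\cdot)^\vt F\|_{\LL^2_\tau(H)}\big).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{smooth}, because $(s-t)^{-2\rho}(\tau-s)^{-2\vt}$ is integrable on $(t,\tau)$.

Let $\rho=0$. Then $\int_0^\tau\|F_s\|_\Omega\,ds\le C\|(\tau-\cdot)^\vt F\|_{\LL^2_\tau(H)}$. Define
\[
P_t=\EE\Big[e^{(\tau-t)A}\eta+\int_t^\tau e^{(s-t)A}F_s\,ds\,\Big|\,\CF_t\Big].
\]
By \eqref{mrt}, conditional expectation given $\CF_t$ is strongly continuous in $t$. Hence $P$ is mean-square continuous. Insert \eqref{mrt} for $\eta$ and for each $F_s$, and apply the stochastic Fubini theorem. This gives \eqref{drift}, with $Q$ as in \eqref{Qformula} and with the same formula for the integrands of $M$. Minkowski's inequality gives \eqref{apriori}.

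If a triple has zero drift and zero terminal value, conditioning \eqref{drift} on $\CF_t$ gives $P=0$. The It\^o isometry at $t=0$ and the injectivity of $e^{sA}$ then give $Q=0$ and $M=0$. For $\rho>0$, part (ii) follows by applying the case $\rho=0$ to $(\La^{-\rho}P,\La^{-\rho}Q,\La^{-\rho}M)$.
\end{proof}

\begin{lem}\label{lem:series}
Let $\rho\ge0$ satisfy $r:=\vt+\rho<1/2$. Let $wF\in\LL^2_\tau(H_{-\rho})$, and let $Q$ be given by \eqref{Qformula}. Then $w\CK_mQ$ converges in the norm of $\LL^2_\tau(H)$, and
\begin{equation}\label{contr}
\|w\CK Q\|^2_{\LL^2_\tau(H)}\le Ce^{2\mu T}\|\eta\|_\Omega^2+C\mu^{r-1/2}\|wF\|^2_{\LL^2_\tau(H_{-\rho})}.
\end{equation}
\end{lem}

\begin{proof}
Let $0\le n<m$, $R\in\bS^2$, $\gamma\ge0$ and $x\in H$. By \eqref{K2},
\[
\Big|\sum_{n<i\le m}\qv{K_i^*(t)\La^\gamma e^{hA}Re_i,x}\Big|=\Big|\sum_{n<i\le m}\qv{Re_i,\La^\gamma e^{hA}K_i(t)x}\Big|\le Ch^{-\vt-\gamma}\|R(I-\Pi_n)\|_2\,|x| .
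\]
Use this with $\gamma=0$ for the first term of \eqref{Qformula}, and with $\gamma=\rho$ for the second. Then \eqref{schur} yields
\begin{align*}
\|w(\CK_m-\CK_n)Q\|^2_{\LL^2_\tau(H)}\le{}&Ce^{2\mu T}\,\EE\int_0^\tau\|(\CZ_t\eta)(I-\Pi_n)\|_2^2\,dt\\
&+C\mu^{r-1/2}\,\EE\int_0^\tau w(s)^2\int_0^s\|(\CZ_t\La^{-\rho}F_s)(I-\Pi_n)\|_2^2\,dt\,ds .
\end{align*}
For $n=0$, \eqref{mrt} bounds the right side by that of \eqref{contr}. As $n\to\infty$, the right side tends to zero by dominated convergence.
\end{proof}

\subsection{Uniqueness of singular BSPDEs with jumps}

Existence and uniqueness in the next proposition are known \cite{FHT18,QYCZ26}. We include a short proof, because we also need norm convergence of the series and a constant that does not depend on $\tau$.

\begin{prop}\label{prop:mild}
For $\eta\in L^2(\Omega,\CF_\tau;H)$ and $\CJ\in\LL^2_\tau(H)$, there is a unique mild solution on $[0,\tau]$. For this solution, $(\tau-\cdot)^\vt\CK_mQ$ converges in the norm of $\LL^2_\tau(H)$, and the left side of \eqref{apriori} is at most $C(\|\eta\|_\Omega+\|\CJ\|_{\LL^2_\tau(H)})$.
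\end{prop}

\begin{proof}
Given $F$ with $wF\in\LL^2_\tau(H)$, define $Q$ by \eqref{Qformula}. By Lemma~\ref{lem:series} with $\rho=0$, the affine map $F\mapsto\CJ+\CK Q$ has Lipschitz constant at most $1/2$ for the norm $\|wF\|_{\LL^2_\tau(H)}$, once $\mu$ is large. The choice of $\mu$ does not depend on $\tau$. The fixed point gives a mild solution by Lemma~\ref{lem:lin}, and the bound follows from \eqref{contr} and \eqref{apriori}.

Conversely, by Lemma~\ref{lem:lin}(i), any mild solution has drift $F=\CJ+\CK Q$, where $\CK Q$ is the weak limit. By Lemma~\ref{lem:lin}(ii), this $F$ is the fixed point.
\end{proof}

\begin{prop}\label{prop:unique}
A solution of class $(\mathrm D_\rho)$ with $0\le\rho<1/2-\vt$ is the mild solution. So is a solution of class $(\mathrm S_1)$.
\end{prop}

\begin{proof}
\textbf{Step 1: Reduction to $[0,\tau]$.} Let $(P,Q,M)$ be a solution, and let $t\le\tau<T$. Apply $e^{(\tau-t)A}$ to \eqref{mild} at time $\tau$, and subtract the result from \eqref{mild} at time $t$. This shows that the restriction to $[0,\tau]$ is a solution with data $(P_\tau,\CJ)$.

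It suffices to show that each such restriction is mild. Indeed, the mild solution $(\widehat P,\widehat Q,\widehat M)$ on $[0,T]$ also restricts to a mild solution. By Proposition~\ref{prop:mild}, the difference of the two on $[0,\tau]$ is then bounded by $C\|P_\tau-\widehat P_\tau\|_\Omega$. This tends to zero as $\tau\uparrow T$.

\textbf{Step 2: The class $(\mathrm D_\rho)$.} By Lemma~\ref{lem:lin}(i), the restriction has drift $F=\CJ+\CK Q\in\LL^2_\tau(H_{-\rho})$. Hence \eqref{Qformula} holds, and Lemma~\ref{lem:series} shows that the restriction is mild.

\textbf{Step 3: The drift in the class $(\mathrm S_1)$.} For $v\in L^\infty(\TT^d)$, the number $\qv{(\CK_m-\CK_n)Q_t,v}$ is the trace of $Q_t(\Pi_m-\Pi_n)$ followed by multiplication by $\sg_tv$. Therefore
\[
\|(\CK_m-\CK_n)Q_t\|_{L^1}\le\overline\sg\,\|Q_t(I-\Pi_n)\|_1\qquad(n<m).
\]
By dominated convergence, $\CK_mQ$ converges in $\LL^2_\tau(L^1)$.

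Subtract from $(P,Q,M)$ the mild solution on $[0,\tau]$ with data $(P_\tau,\CJ)$, and call the difference $(P',Q',M')$. Then $P'_\tau=0$, and $w\CK_mQ'$ converges in $\LL^2_\tau(L^1)$ to some $wF$. Fix $\rho\in(\vt,1/2)$. Since $\sum_i\la_i^{-2\rho}<\infty$, there are continuous embeddings $H_\rho\subset L^\infty$ and $L^1\subset H_{-\rho}$. By Lemma~\ref{lem:lin}, the difference has drift $F$, and
\[
Q'_t=\int_t^\tau e^{(s-t)A}\CZ_tF_s\,ds .
\]
By the same lemma, it remains to prove that $F=0$.

\textbf{Step 4: Duality.} Let $v_t(\xi)$ be a bounded predictable field, and put
\[
X^m_s=\sum_{i\le m}\int_0^se^{(s-t)A}K_i(t)v_t\,d\beta^i_t .
\]
For fixed $m$, $X^m_s$ is bounded in $L^2(\Omega;H_\rho)$ uniformly in $s$, because $\rho<1/2$. Fubini's theorem, \eqref{mrt} and the It\^o isometry give
\begin{equation}\label{dual}
\EE\int_0^\tau\qv{\CK_mQ'_t,v_t}\,dt=\EE\int_0^\tau\qv{F_s,X^m_s}\,ds .
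\end{equation}

Choose $\gamma>0$ with $r:=\vt+\gamma<1/2$, and then $q\in[2,\infty)$ with $\nu\gamma q>d$. Sobolev embedding gives $\|x\|_{L^\infty}\le C\|\La^\gamma x\|_{L^q}$. We also use the following standard inequality for predictable $L^q$-valued processes $\psi_i$:
\[
\EE\Big\|\sum_{i\le m}\int_0^s\psi_i\,d\beta^i\Big\|_{L^q}^2\le C_q\,\EE\int_0^s\Big\|\Big(\sum_{i\le m}\psi_i^2\Big)^{1/2}\Big\|_{L^q}^2dt .
\]
It follows from the square function estimate in \cite[Section~3]{NVW07} and Minkowski's inequality in $L^{q/2}$. Together with \eqref{Kinf}, these two facts give
\[
\EE\|X^m_s\|_{L^\infty}^2\le C\int_0^s(s-t)^{-2r}\,\EE\|v_t\|_{L^\infty}^2\,dt
\]
uniformly in $m$. Divide by $w(s)^2$, integrate in $s$, and use \eqref{kernel}. Letting $m\to\infty$ in \eqref{dual}, we get
\[
\EE\int_0^\tau\qv{F_t,v_t}\,dt\le C\mu^{(r-1/2)/2}\,\|wF\|_{\LL^2_\tau(L^1)}\Big(\EE\int_0^\tau\frac{\|v_t\|_{L^\infty}^2}{w(t)^2}\,dt\Big)^{1/2}.
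\]
Take $v_t=w(t)^2\min\{\|F_t\|_{L^1},k\}\operatorname{sgn}F_t$ and let $k\to\infty$. Then
\[
\|wF\|^2_{\LL^2_\tau(L^1)}\le C\mu^{(r-1/2)/2}\,\|wF\|^2_{\LL^2_\tau(L^1)}<\infty .
\]
For large $\mu$ this forces $F=0$.
\end{proof}

\subsection{Schatten class regularity of $Q$}

\begin{prop}\label{prop:schatten}
The mild solution is of class $(\mathrm S_p)$ for every $p>p_*$. There are data with $\eta=0$ for which $Q_t\notin\bS^{p_*}$ for every $t<T$.
\end{prop}

\begin{proof}
Take $\tau=T$ and $0<\gamma<1/2$, and let $F=\CJ+\CK Q$. By \eqref{Qformula} and \eqref{smooth},
\[
\|\La^\gamma Q_t\|_2\le C(T-t)^{-\gamma}\|\CZ_t\eta\|_2+C\int_t^T(s-t)^{-\gamma}\|\CZ_tF_s\|_2\,ds .
\]
By \eqref{schur}, $\La^\gamma Q\in\LL^2_{T'}(\bS^2)$ for all $T'<T$.

It suffices to treat $p\in(p_*,2)$. Define $q$ by $1/q=1/p-1/2$. Since $1/p_*=1/2+1/(4\vt)$, we have $q>4\vt$. Choose $\gamma<1/2$ with $\gamma q>2\vt$, so that $\La^{-\gamma}\in\bS^q$. H\"older's inequality for Schatten classes holds for all positive exponents, and gives $\|Q_t\|_p\le\|\La^{-\gamma}\|_q\|\La^\gamma Q_t\|_2$. This proves the first claim.

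For the second, define $R$ by $Re_i=z_ie_i$, where
\[
z_i=\frac1{(i\la_i)^{1/2}\log(i+1)}\asymp\frac{i^{-1/p_*}}{\log(i+1)} .
\]
Then $\La^{1/2}R\in\bS^2$. Since $p_*<1$, we also have $\sum_iz_i<\infty$ and $\sum_iz_i^{p_*}=\infty$. The process $U_t=\int_0^te^{(t-s)A}R\,dW_s$ satisfies $\EE|\La U_t|^2\le\frac12\|\La^{1/2}R\|_2^2$. Put
\[
P_t=(T-t)U_t,\qquad Q_t=(T-t)R,\qquad M=0 .
\]
This triple has drift $F=U-2AP\in\LL^2_T(H)$. The series $\CK Q_t=(T-t)\sg_t\sum_iz_ie_i^2$ converges uniformly. So the triple is the mild solution for $\eta=0$ and $\CJ=F-\CK Q$.
\end{proof}

\section{Non-uniqueness}\label{sec:neg}

If $Q_t$ has a smooth integral kernel, then $\CK Q_t$ is $\sg_t$ times the restriction of that kernel to the diagonal. A kernel concentrated near the diagonal can therefore produce a prescribed drift while injecting little noise. The noise that it does inject must be damped by a further drift, which we produce in the same way.

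\subsection{High-frequency correctors}

In this subsection $\vt>0$ is arbitrary and (H2) holds. Put $\gamma_*=\min\{\vt,1/2\}$, so that $1-\rho_*=\gamma_*+1/2$. We measure drifts in either of two Banach spaces of predictable processes. The first is $\FF_0=\LL^2_T(H_{-\rho_*})$. The second, $\FF_1$, has the norm
\[
\|f\|_{\FF_1}=\int_0^T\big(\EE|f_t|_{-\rho_*}^2\big)^{1/2}dt+\Big(\EE\int_0^T(T-t)|f_t|^2_{-\rho_*}\,dt\Big)^{1/2}.
\]
Clearly $\|f\|_{\FF_1}\le2\sqrt T\|f\|_{\FF_0}$. Below, $\FF$ is either of these spaces. For each $t<T$,
\begin{equation}\label{conv}
f\longmapsto\int_t^Te^{(s-t)A}f_s\,ds\quad\text{is bounded from $\FF$ to $L^2(\Omega;H)$.}
\end{equation}
To see this, split the integral at $(t+T)/2$ and use \eqref{smooth}. Since $2\rho_*<1$, the first half is controlled by the second term of the $\FF_1$ norm. The second half is controlled by the first term.

Call a process $g$ \emph{elementary} if it is bounded and predictable, takes values in a fixed $\Pi_kH$, and vanishes for $t>T-\delta$, for some $\delta\in(0,T)$. We claim that
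\begin{equation}\label{dense}
\{\sg g:\ g\text{ elementary}\}\quad\text{is dense in }\FF .
\end{equation}
Cutting off near $T$ and applying $\Pi_k$ shows that $\LL^2_T(H)$ is dense in $\FF$, and this embedding is continuous. Elementary processes are dense in $\LL^2_T(H)$. On that space, multiplication by $\sg$ is bounded and self-adjoint, and it is injective by (H2). It therefore has dense range, which proves \eqref{dense}.

Fix a positive nonincreasing sequence $(a_i)$ with $\sum_ia_i=\infty$, and let $a_i'=\min\{a_i,1/i\}$. Then $\sum_ia_i'=\infty$. Otherwise monotonicity would give $ia_i'\to0$, and hence $a_i'=a_i$ for all large $i$. Set $b_1=a_1'$ and $b_{2j}=b_{2j+1}=a_{2j+1}'$. This sequence is nonincreasing, and
\begin{equation}\label{b}
0<b_i\le\min\{a_i,1/i\},\qquad\sum_ib_i=\infty .
\end{equation}
Define $\Gamma\in\bS^2$ by $\Gamma e_i=b_ie_i$. Our martingale integrands will have the form $Q_t=R_t\Gamma$, so that
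\begin{equation}\label{sv}
s_i(Q_t)\le\|R_t\|\,a_i,\qquad\|Q_t\|_2\le\|R_t\|\,\|\Gamma\|_2 .
\end{equation}
We measure the size of a corrector by
\[
\CN(P,R)=\Big(\EE\sup_{t\le T}|P_t|^2\Big)^{1/2}+\|P\|_{\LL^2_T(H_{1-\rho_*})}+\sup_{t,\omega}\|R_t\| .
\]

\begin{lem}\label{lem:step}
Let $f\in\FF$, $\e>0$ and $n\in\NN$. There is a triple $(P,Q,0)$ on $[0,T]$, with $Q=R\Gamma$ and with a drift $F\in\FF$, that has the following properties. The process $P$ has continuous paths, $P_0=P_T=0$ and $\Pi_nP=0$. Only finitely many of the processes $Qe_i$ are nonzero. Moreover,
\begin{equation}\label{step}
\CN(P,R)\le\e,\qquad\|f+\CK Q-F\|_\FF\le\e,\qquad\sup_m\|\CK_mQ\|_\FF\le\|f\|_\FF+\e .
\end{equation}
Under {\rm(H3)} we also have $\|Q_t\|_1\le\sqrt2\,\underline\sg^{-1}|\CK Q_t|$.
\end{lem}

\begin{proof}
By \eqref{dense}, choose an elementary $g$, vanishing for $t>T-\delta$, such that
\begin{equation}\label{approx}
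\|f+\sg g\|_\FF\le\e/2 .
\end{equation}
Let $\mathcal I=\{2j_1,2j_1+1,\dots,2j_2+1\}$ and $\Sigma=\sum_{i\in\mathcal I}b_i$. The frequencies of $g$ lie in a fixed finite set. We can thus fix $j_1$ so large that $\Pi_n(g_te_i)=0$ for all $i\ge2j_1$. By \eqref{b}, $\Sigma\to\infty$ as $j_2\to\infty$. Below, $C_g$ denotes constants that may depend on $g$ and $\delta$, but not on $\mathcal I$.

\textbf{Step 1: The singular drift.} Define
\[
R_tx=\Sigma^{-1}g_t\,(\Pi_{2j_2+1}-\Pi_{2j_1-1})x,\qquad Q_t=R_t\Gamma .
\]
Thus $Q_te_i=\Sigma^{-1}b_ig_te_i$ for $i\in\mathcal I$, and $Q_te_i=0$ otherwise. We have $\|R_t\|\le C_g/\Sigma$, and
\[
\CK_mQ_t=\sg_tg_t\,\Sigma^{-1}\sum_{i\in\mathcal I,\ i\le m}b_ie_i^2 .
\]
By \eqref{pair}, for odd $m$ this equals $\sg_tg_t$ times a constant in $[0,1]$. For $m\ge2j_2+1$ it equals $\sg_tg_t$. For even $m$ it differs from $\CK_{m-1}Q_t$ by at most $C_g/\Sigma$ pointwise. Hence
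\begin{equation}\label{KQ}
\CK Q=\sg g,\qquad\sup_m\|\CK_mQ\|_\FF\le\|\sg g\|_\FF+C_g/\Sigma .
\end{equation}
Also $\|Q_t\|_1\le\sum_i|Q_te_i|\le\sqrt2\,|g_t|$, which gives the last assertion of the lemma.

\textbf{Step 2: The injected noise.} Multiplication by $g_t$ shifts frequencies by a bounded amount, so $|g_te_i|_{\gamma_*}\le C_g\la_i^{\gamma_*}$. Moreover $\la_i^{2\gamma_*}\le\la_i^{2\vt}\le Ci$, and $ib_i\le1$. Therefore
\begin{equation}\label{small}
\|\La^{\gamma_*}Q_t\|_2^2\le\frac{C_g}{\Sigma^2}\sum_{i\in\mathcal I}ib_i^2\le\frac{C_g}\Sigma .
\end{equation}
Let $U_t=\int_0^te^{(t-s)A}Q_s\,dW_s$. This is a continuous process in a fixed finite-dimensional space, and $\Pi_nU=0$. Since $\int_0^\infty\La e^{2hA}dh=\frac12I$, the It\^o isometry gives
\[
\EE\int_0^T|U_t|^2_{\gamma_*+1/2}\,dt\le\frac12\,\EE\int_0^T\|\La^{\gamma_*}Q_t\|_2^2\,dt .
\]
The maximal inequality for contraction semigroups \cite[Chapter~6]{DZ14} gives
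\[
\EE\sup_{t\le T}|U_t|^2\le C\,\EE\int_0^T\|Q_t\|_2^2\,dt .
\]
By \eqref{small}, both right sides are at most $C_g/\Sigma$.

\textbf{Step 3: The corrector.} Let $\chi(t)=\min\{1,(T-t)/\delta\}$ and $P=\chi U$. Then $P_0=P_T=0$. Since $\chi Q=Q$,
\[
dP_t=\big(AP_t+\chi'(t)U_t\big)dt+Q_t\,dW_t .
\]
So $(P,Q,0)$ has drift $F=-2AP-\chi'U$. We have $|AP_t|_{-\rho_*}=|P_t|_{1-\rho_*}=|P_t|_{\gamma_*+1/2}$. For $\Sigma\ge1$, Steps 1 and 2 therefore give
\[
\CN(P,R)+\|F\|_\FF\le C_g\Sigma^{-1/2}.
\]
Together with \eqref{approx} and \eqref{KQ}, this proves \eqref{step} once $j_2$ is large.
\end{proof}

Iterating the lemma removes the defect altogether.

\begin{prop}\label{prop:iter}
Let $f\in\FF$, $\e>0$ and $n\in\NN$. There is a triple $(P,Q,0)$ on $[0,T]$, with $Q=R\Gamma$, such that $P$ has continuous paths and
\[
P_0=P_T=0,\qquad\Pi_nP=0,\qquad\CN(P,R)\le\e .
\]
The sums $\CK_mQ$ converge in the norm of $\FF$, and the triple has drift $f+\CK Q$. If {\rm(H3)} holds and $\vt\ge1/2$, then also
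\begin{equation}\label{trace}
\EE\int_0^T(T-t)\|Q_t\|_1^2\,dt<\infty .
\end{equation}
\end{prop}

\begin{proof}
Put $f^0=f$. Given $f^{l-1}$, apply Lemma~\ref{lem:step} to it with tolerance $2^{-l}\e$. Call the result $P^l,R^l,Q^l,F^l$, and set
\[
f^l=f^{l-1}+\CK Q^l-F^l .
\]
By \eqref{step}, $\|f^l\|_\FF\le2^{-l}\e$ for $l\ge1$, and
\begin{equation}\label{summable}
\sum_{l\ge1}\CN(P^l,R^l)\le\e,\qquad\sum_{l\ge1}\sup_m\|\CK_mQ^l\|_\FF\le\|f\|_\FF+2\e .
\end{equation}
Define $P=\sum_lP^l$, $R=\sum_lR^l$ and $Q=R\Gamma$. By \eqref{sv}, $\sum_lQ^l$ converges to $Q$ uniformly in $\bS^2$. For each $m$ we thus have $\CK_mQ=\sum_l\CK_mQ^l$. By \eqref{summable} and dominated convergence for series, $\CK_mQ$ converges in $\FF$ to $\CK Q=\sum_l\CK Q^l$.

The definition of $f^l$ telescopes to
\[
\sum_{j\le l}F^j=f-f^l+\sum_{j\le l}\CK Q^j,
\]
and the right side tends to $f+\CK Q$ in $\FF$. Sum the identities \eqref{drift} for the first $l$ triples and let $l\to\infty$, using \eqref{conv} and the It\^o isometry. It follows that $(P,Q,0)$ has drift $f+\CK Q$.

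If $\vt\ge1/2$, then $\rho_*=0$. Under (H3) we have $\|Q_t\|_1\le\sqrt2\,\underline\sg^{-1}\sum_l|\CK Q^l_t|$, so \eqref{trace} follows from \eqref{summable}.
\end{proof}

\subsection{Solutions with arbitrary data}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
Suppose that $(P^0,0,0)$ is a triple with continuous paths, with $P^0_T=\eta$, and with a drift $F^0\in\FF$. Apply Proposition~\ref{prop:iter} to $f=\CJ-F^0$, with a tolerance $\e'\le1$, and add the resulting triple to $(P^0,0,0)$. The sum $(P,Q,0)$ has drift $\CJ+\CK Q$. By \eqref{conv} it is a solution, and by \eqref{sv} it satisfies $s_i(Q_t)\le a_i$. It remains to choose $P^0$.

For (ii), take $P^0=\varphi$, $F^0=-\varphi'-A\varphi$ and $\FF=\FF_0$.

For (i), take $\FF=\FF_1$. Let $\widetilde P$ be the piecewise affine process with nodes
\[
\widetilde P_0=\Pi_k\overline P_0,\qquad\widetilde P_{jT/k}=\Pi_k\overline P_{(j-1)T/k}\quad(1\le j\le k).
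\]
The delay makes it adapted, and $(\widetilde P,0,0)$ has drift $-\widetilde P'-A\widetilde P\in\LL^2_T(H)$. The map $t\mapsto\overline P_t$ is uniformly continuous and has compact range in $L^2(\Omega;H)$. Hence $\sup_t\|\widetilde P_t-\overline P_t\|_\Omega\le\e/8$ for large $k$.

We now correct the terminal value. Since $\eta=\lim_{t\uparrow T}\overline P_t$, the variable $\eta-\widetilde P_T$ lies in the closure of the subspace
\[
\bigcup_{m\ge1,\ 0<\delta<T}L^2(\Omega,\CF_{T-\delta};\Pi_mH).
\]
We can therefore write
\[
\eta-\widetilde P_T=\sum_l\zeta_l,\qquad\zeta_l\in L^2(\Omega,\CF_{T-\delta_l};\Pi_{m_l}H),\qquad\sum_l\|\zeta_l\|_\Omega\le\e/4 .
\]
Decreasing $\delta_l$ preserves measurability, so we may assume that $\delta_l\la_{m_l}\le1$. Put $\chi_l(t)=\max\{0,1-(T-t)/\delta_l\}$.

The triple $(\chi_l\zeta_l,0,0)$ has drift $-\chi_l'\zeta_l+\chi_l\La\zeta_l$. This drift is supported in $(T-\delta_l,T]$, where its $\|\cdot\|_\Omega$ norm is at most $2\|\zeta_l\|_\Omega/\delta_l$. Its $\FF_1$ norm is thus at most $4\|\zeta_l\|_\Omega$. Consequently
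\[
P^0=\widetilde P+\sum_l\chi_l\zeta_l
\]
has continuous paths and, by \eqref{conv}, a drift in $\FF_1$. It satisfies $P^0_T=\eta$ and $\sup_t\|P^0_t-\overline P_t\|_\Omega\le\e/2$. Take $\e'=\min\{1,\e/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}(a)]
Here $\rho_*=0$ and $(T-t)^\vt\le C(T-t)^{1/2}$. So the solutions just constructed for Theorem~\ref{thm:flex}(i) are mild, and \eqref{trace} implies \eqref{known}. Take $\e=T/3$ and
\[
\overline P_t=\EE[\eta\,|\,\CF_t]+j(T-t)e_1,\qquad j\in\NN .
\]
The resulting solutions have distinct initial values.
\end{proof}

\subsection{Smooth solutions of the homogeneous equation}

When $\vt\ge1/2$, finitely many frequencies suffice at each time, and a linear feedback replaces the iteration.

\begin{proof}[Proof of Theorem~\ref{thm:super}(b)]
\textbf{Step 1: Parameters.} For $l\ge0$ and an integer $\ell$ to be chosen, put
\[
t_l=T(1-2^{-l}),\qquad\mu_l=4^l,\qquad n_l=2\ell4^l+1,\qquad L_l=2\La+\mu_l .
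\]
Since $\vt\ge1/2$, we have $\la_i\le C_0i$ for some $C_0$. Therefore
\[
\Sigma_l:=\sum_{i\le n_l}\frac1{2\la_i+\mu_l}\ge\sum_{4^l\le i\le n_l}\frac1{(2C_0+1)i}\ge\frac{\log(2\ell)}{2C_0+1}.
\]
Fix $\ell$ so large that $y\in\Pi_{n_0}H$ and $\Sigma_l\ge\underline\sg^{-2}$ for all $l$. Set $c_{l,i}=\Sigma_l^{-1}(2\la_i+\mu_l)^{-1}$ for $i\le n_l$. Since $n_l$ is odd, \eqref{pair} gives
\begin{equation}\label{unity}
\sum_{i\le n_l}c_{l,i}=1,\qquad\sum_{i\le n_l}c_{l,i}\,e_i^2\equiv1 .
\end{equation}

\textbf{Step 2: The feedback.} Start from $P_0=y$. On $(t_l,t_{l+1}]$, solve
\begin{equation}\label{feedback}
\begin{gathered}
dP_t=-(\La+\mu_l)P_t\,dt+Q_t\,dW_t,\\
Q_tx=\sum_{i\le n_l}c_{l,i}\qv{g_te_i,x}\,e_i,\qquad g_t=\frac{L_lP_t}{\sg_t}.
\end{gathered}
\end{equation}
By (H3), this is a linear equation in $\Pi_{n_l}H$ with bounded predictable coefficients. It has a continuous, square integrable solution. By \eqref{unity},
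\begin{equation}\label{Kfeed}
\CK_mQ_t=\sg_t\sum_{i\le n_l}c_{l,i}\,e_i\,\Pi_m(g_te_i)\longrightarrow\sg_tg_t=L_lP_t\quad\text{in }H,
\end{equation}
and $|\CK_mQ_t|\le2\overline\sg|g_t|$. Since $A+L_l=\La+\mu_l$, equation \eqref{feedback} says that
\[
-dP_t=(AP_t+\CK Q_t)\,dt-Q_t\,dW_t\qquad\text{on }[0,T).
\]

\textbf{Step 3: Decay.} On $(t_l,t_{l+1}]$, \eqref{unity} and the choice of $\ell$ give
\[
\|L_l^{1/2}Q_t\|_2^2=\sum_{i\le n_l}(2\la_i+\mu_l)c_{l,i}^2|g_te_i|^2=\frac1{\Sigma_l}\sum_{i\le n_l}c_{l,i}|g_te_i|^2=\frac{|g_t|^2}{\Sigma_l}\le|L_lP_t|^2 .
\]
Since $2(\La+\mu_l)=L_l+\mu_l$, It\^o's formula yields, for almost every $t$ in this interval,
\[
\frac d{dt}\,\EE\qv{L_lP_t,P_t}=-\EE|L_lP_t|^2-\mu_l\,\EE\qv{L_lP_t,P_t}+\EE\|L_l^{1/2}Q_t\|_2^2\le-\mu_l\,\EE\qv{L_lP_t,P_t}.
\]
Let $V_l=\EE\qv{L_lP_{t_l},P_{t_l}}$. We have $L_{l+1}\le4L_l$ and $\mu_l(t_{l+1}-t_l)=T2^{l-1}$. Hence $V_{l+1}\le4e^{-T2^{l-1}}V_l$, and so
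\[
\EE|P_t|^2\le V_l\le4^le^{-T(2^l-1)/2}\,V_0\qquad(t_l\le t\le t_{l+1}).
\]
On $(t_l,t_{l+1}]$ we also have
\[
|P_t|_\gamma\le\la_{n_l}^\gamma|P_t|,\qquad|g_t|\le\underline\sg^{-1}(2\la_{n_l}+\mu_l)|P_t|,\qquad\|\La^\gamma Q_t\|_p\le\sqrt2\,n_l^{1/p}\la_{n_l}^\gamma|g_t| .
\]
The prefactors grow at most exponentially in $l$. The second moments of these three quantities are therefore at most $C_{\gamma,p}\,e^{-T2^l/4}$. On this interval $T2^{-l-1}\le T-t\le T2^{-l}$. This gives \eqref{flat}, and the bound on $n(t):=n_l$.

\textbf{Step 4: The terminal time.} Set $P_T=0$. By Step 3, $(P,Q,0)$ is a triple on $[0,T]$, and $g\in\LL^2_T(H)$. By \eqref{Kfeed} and dominated convergence, $\CK_mQ\to\sg g$ in $\LL^2_T(H)$. By Step 2, \eqref{drift} holds with $F=\sg g$ for every $\tau<T$. Letting $\tau\uparrow T$ shows that $(P,Q,0)$ is a mild solution of the homogeneous equation. It belongs to every class $(\mathrm D_\rho)$ and $(\mathrm S_p)$, and it is nonzero when $y\ne0$.
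\end{proof}

\begin{rem}
If $\sg$ is a nonzero constant, then $g_t$ in \eqref{feedback} is a trigonometric polynomial. For each $t<T$, the series in \eqref{bspde} then has only finitely many nonzero terms. This example of non-uniqueness, which covers the heat equation on $\TT^d$ for every $d\ge2$, therefore does not depend on how the series is summed.
\end{rem}

\end{document}
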